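\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\B}{\mathcal B}
\newcommand{\Pn}{\mathcal P}
\newcommand{\Dom}{\mathcal D}
\newcommand{\Sg}{\mathcal S_\gamma}
\newcommand{\Z}{\mathcal Z_{\partial\mathcal B}}
\newcommand{\T}{\mathsf T}
\newcommand{\M}{\mathsf M}

\begin{document}

\title{Short Proofs for Port-Transversal Barriers:\\ Graph Distance and Bounded-Input Feasibility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Leung and Par\'e showed that, in a smooth port-Hamiltonian network with local couplings, the relative degree of a safety constraint exceeds the graph distance from the constraint to the inputs.
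We give a short proof of their theorem.
The differential of a Lie derivative is the sum of two terms, and only one of them moves along the graph.
Expanding a power of this sum gives the lower bound, the obstruction under static feedback, and the leading input coefficient at once.
For scalar subsystems with strictly convex storages, constant structure matrices and a unique shortest path, the bound is attained on an explicit nonempty open set; an example shows that this set need not be the whole state space.
We also reprove their theorem on bounded-input feasibility along the boundary of the safe set, under their coercivity, compactness and dominated degeneracy assumptions, without decomposing the drift.
\end{abstract}

\section{Introduction}

A safety filter based on a control barrier function (CBF) acts through the first time derivative of the barrier~\cite{ames}.
When the input is absent from that derivative, one can differentiate further~\cite{xiao} or subtract an energy term from the constraint~\cite{singletary}.
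Leung and Par\'e~\cite{LP} study this situation for networks of port-Hamiltonian systems.
Their key result~\cite[Thm.~1]{LP} relates relative degree to distance in the interconnection graph.
A second result~\cite[Thm.~2]{LP} gives conditions under which bounded inputs can enforce the energy-corrected barrier.

The link between relative degree and shortest paths has a longer history.
Daoutidis and Kravaris~\cite{DK} used it for nonlinear processes, and Gray, Duffaut Espinosa and Ebrahimi-Fard~\cite{gray} studied it for networks of Chen--Fliess series.
We compare our argument with two recent proofs.
The proof in~\cite{LP} has three inductions.
The first tracks the variables on which the Lie derivatives depend, the second computes a coefficient along the shortest path by eliminating terms from three double sums, and the third handles feedback.
For nonlinear consensus networks, Zelazo and Faulwasser~\cite[Prop.~2]{ZF} filter the smooth functions by a level assigned to each state, and carry a path sum and a remainder through an induction.
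Their argument uses that the drift is affine in the states of the next level, which fails for general storage functions.

For linear networks less is needed.
One writes the negative Laplacian as an adjacency matrix plus a diagonal matrix, expands a power, and counts the adjacency factors; see Yaz{\i}c{\i}o\u{g}lu, Abbas and Egerstedt~\cite[Lem.~3.1]{YAE}.
Our observation is that the same count works in the nonlinear case if it is applied to differentials.
By the textbook formula for the Lie derivative of a covector field~\cite[Ch.~1]{isidori}, entrywise differentiation along the drift takes the place of the diagonal matrix.
One expansion (Lemma~\ref{lem:main}) then replaces all three inductions, and there is no remainder to track.
It also identifies the exact set of states on which the attainment clause of~\cite{LP} holds (Remark~\ref{rem:quantifier}).

For the feasibility theorem we keep the splitting of the boundary and the minimum-norm input used in~\cite{LP}.
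The four-term drift decomposition and the drift envelope~\cite[Lems.~2 and~3]{LP} are replaced by one use of the extreme value theorem.
No result of~\cite{LP} is assumed.

\subsection*{Notation}
We write $Dg$ for the Jacobian of $g$, which is a row vector when $g$ is scalar.
Thus $L_fg=Dg\,f$ and $L_Gg=Dg\,G$.
Norms are Euclidean, $s^+=\max(s,0)$, and boundaries of sets are taken relative to the state space.

\section{Problem Formulation}

\noindent\textit{System Dynamics.}
The state $x=(x_1,\dots,x_N)$, with $x_i\in\mathbb R^{n_i}$, ranges over an open set $\Dom\subseteq\mathbb R^n$ and obeys
\begin{equation}\label{eq:sys}
\begin{gathered}
\dot x=f(x)+G(x)u,\qquad u\in\mathcal U\subseteq\mathbb R^m,\\
f=A\nabla H,\qquad A=J-R+Q.
\end{gathered}
\end{equation}
The energy is $H(x)=\sum_iH_i(x_i)$, and $e_i=\nabla H_i(x_i)$ is the effort of subsystem $i$.
The matrices $J=-J^\top$, $R\succeq0$ and $G$ are block diagonal, with $i$th blocks depending on $x_i$ alone.
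The coupling $Q=-Q^\top$ has zero diagonal blocks.
All four matrices are smooth.
We write $f_i$ and $G_i$ for the $i$th block rows of $f$ and $G$.

\vspace{0.5em}
\noindent\textit{Allowable set.}
A smooth function $\varphi:\Dom\to\mathbb R$ specifies the set $\mathcal A=\{\varphi\ge0\}$.
We adopt the usual regularity convention that $\nabla\varphi\neq0$ on $\partial\mathcal A=\{\varphi=0\}$.
It is used only in case (b) of Theorem~\ref{thm:feas}.
There are two problems:
\begin{enumerate}[(P1)]
\item Read the relative degree of $\varphi$ from the zero blocks of $A$ and $G$.
\item Show that bounded inputs can enforce the barrier obtained by subtracting neighboring storages from $\varphi$.
\end{enumerate}

\section{Main Results}

Section~\ref{sec:rd} treats (P1) and Section~\ref{sec:feas} treats (P2).
The two proofs are independent.

\subsection{Graph Distance and Relative Degree}\label{sec:rd}

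In this subsection the $H_i$ are smooth, so that Lie derivatives of every order exist, as the statement in~\cite{LP} presupposes.

\subsubsection{The Influence Graph}
The following assumptions and definitions come from~\cite{LP}.

\begin{assumption}[Local dependence]\label{as:local}
$\partial Q_{ij}/\partial x_k\equiv0$ whenever $k\notin\{i,j\}$.
\end{assumption}

\begin{assumption}[Convexity]\label{as:convex}
The storages $H_i$ are strictly convex $C^2$ functions on $\mathbb R^{n_i}$, with minimizers $x_i^\star$.
\end{assumption}

\begin{definition}[Influence graph]
The graph $\mathcal G(A)$ on $\{1,\dots,N\}$ joins $i$ and $j$ when $A_{ij}\not\equiv0$.
\end{definition}

Loops are allowed, and the graph is undirected because $Q$ is skew.
We have $f_i=A_{ii}(x_i)e_i+\sum_lQ_{il}e_l$, where $l\ne i$ runs over the neighbors of $i$.
Assumption~\ref{as:local} therefore gives
\begin{equation}\label{eq:sparse}
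\frac{\partial f_i}{\partial x_j}\equiv0\quad\text{unless $j=i$ or $j$ is adjacent to $i$.}
\end{equation}

\subsubsection{Port Nodes and Barrier Nodes}
Put
\[
\Pn=\{i:G_i\not\equiv0\},\qquad
\B=\{i:\nabla_{x_i}\varphi\not\equiv0\}.
\]
Let $d$ be the distance from $\B$ to $\Pn$ in $\mathcal G(A)$.
It is $0$ if these sets meet and $\infty$ if no path joins them.

\begin{definition}[Relative degree]
The relative degree of $\varphi$ at $x_0$ is $r$ if $L_GL_f^k\varphi$ vanishes near $x_0$ for $k<r-1$ and $L_GL_f^{r-1}\varphi(x_0)\ne0$.
It is infinite if all the $L_GL_f^k\varphi$ vanish on a neighborhood of $x_0$.
\end{definition}

\subsubsection{Relative Degree from One Expansion}
Up to order $d$, the input coefficients can be computed as though the system were linear, with or without feedback.

\begin{lemma}[Jacobian formula]\label{lem:main}
Let Assumption~\ref{as:local} hold, let $\kappa:\Dom\to\mathbb R^m$ be smooth, and put $\tilde f=f+G\kappa$.
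Then $L_GL_{\tilde f}^k\varphi\equiv0$ for $0\le k<d$.
If $d<\infty$, then
\begin{equation}\label{eq:jac}
L_GL_{\tilde f}^d\varphi=D\varphi\,(Df)^d\,G .
\end{equation}
\end{lemma}

\begin{proof}
For a smooth row $p=(p_1,\dots,p_N):\Dom\to\mathbb R^{1\times n}$, call $\{i:p_i\not\equiv0\}$ its support.
Define two linear operators on such rows:
\[
\T p=L_{\tilde f}\,p\ \ \text{(entry by entry)},\qquad \M p=p\,D\tilde f .
\]
For scalar $g$, the product rule and the symmetry of second derivatives give $D(L_{\tilde f}g)=(\T+\M)Dg$.
Hence
\begin{equation}\label{eq:words}
L_GL_{\tilde f}^k\varphi=\bigl[(\T+\M)^kD\varphi\bigr]\,G .
\end{equation}
Expand the power into its $2^k$ words in $\T$ and $\M$.

The operator $\T$ never enlarges the support.
If the support of $p$ misses $\Pn$, then $pG=0$, and $\M p=p\,Df$ because $\tilde f_i=f_i$ for $i\notin\Pn$.
In that case $\M$ advances the support by at most one edge, by~\eqref{eq:sparse}.
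The support of $D\varphi$ is $\B$, so along any word the support misses $\Pn$ until $\M$ has been applied $d$ times.

Thus a word with fewer than $d$ letters $\M$ contributes zero to~\eqref{eq:words}.
For $k<d$ this covers every word.
For $k=d$ only $\M^d$ remains, and each of its letters acts as right multiplication by $Df$.
\end{proof}

\begin{theorem}[Relative degree from graph distance; {\cite[Thm.~1]{LP}}]\label{thm:rd}
Let~\eqref{eq:sys} be smooth and satisfy Assumption~\ref{as:local}.
\begin{enumerate}[\upshape(i)]
\item \emph{Lower bound.}
$L_GL_f^k\varphi\equiv0$ for $k<d$.
So the relative degree is at least $d+1$ wherever it is defined.

\item \emph{Attainment.}
Suppose also that Assumption~\ref{as:convex} holds, that $J,R,Q,G$ are constant, that every $n_i=1$, and that there is exactly one shortest path $(i_0,\dots,i_d)$ from $\B$ to $\Pn$.
Then
\begin{equation}\label{eq:product}
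L_GL_f^d\varphi=\frac{\partial\varphi}{\partial x_{i_0}}
\Bigl(\prod_{l=1}^dA_{i_{l-1}i_l}H_{i_l}''\Bigr)G_{i_d}\not\equiv0 .
\end{equation}
The relative degree is $d+1$ exactly on the set $\Omega$ where $\partial\varphi/\partial x_{i_0}$ and $H''_{i_1},\dots,H''_{i_d}$ are all nonzero.
This set is open and dense in the nonempty set $\{\partial\varphi/\partial x_{i_0}\ne0\}$.

\item \emph{Structural obstruction.}
If $d=\infty$, then $L_GL_{f+G\kappa}^k\varphi\equiv0$ for all $k\ge0$ and all smooth $\kappa:\Dom\to\mathbb R^m$, including $\kappa=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Parts (i) and (iii) are contained in Lemma~\ref{lem:main}.

In (ii) we have $(Df)_{ij}=A_{ij}H_j''(x_j)$.
Multiply out the matrices in~\eqref{eq:jac}, with $\kappa=0$.
A nonzero term is indexed by a walk of $d$ steps from $\B$ to $\Pn$, that is, by a shortest path.
There is only one, which gives the product in~\eqref{eq:product}.
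Its factors $A_{i_{l-1}i_l}$ and $G_{i_d}$ are nonzero constants, so it is nonzero exactly on the open set $\Omega$.

The open set $\{\partial\varphi/\partial x_{i_0}\ne0\}$ is nonempty because $i_0\in\B$.
By strict convexity, no $H_i''$ vanishes on an interval.
In any open box within this set we can therefore choose each of $x_{i_1},\dots,x_{i_d}$ with $H_{i_l}''(x_{i_l})\ne0$, and so obtain a point of $\Omega$.
\end{proof}

\begin{remark}[The quantifier in (ii)]\label{rem:quantifier}
In~\cite{LP} the conclusion of (ii) is written $L_GL_f^d\varphi(x)\ne0$, without specifying $x$.
As a statement about functions, it is~\eqref{eq:product}.
As a statement about every $x\in\Dom$, it is false (Example~\ref{ex:counter}).
The last step of the proof in~\cite{LP} takes $\partial\varphi/\partial x_{i_0}\ne0$ and $H_{i_l}''>0$, which is to say $x\in\Omega$.
Part (ii) above proves the pointwise conclusion at every state where it is true.
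\end{remark}

\subsection{Port-Transversal Barriers}\label{sec:feas}

Here Assumption~\ref{as:convex} is in force, and $C^2$ storages suffice.

\subsubsection{The Reshaped Barrier}
We recall the construction of~\cite{LP}.

\begin{definition}[Port-transversal barrier]\label{def:barrier}
The blanket $\partial\B$ consists of the nodes outside $\B$ that have a neighbor in $\B$.
Suppose it meets $\Pn$.
Given $\gamma>0$ and weights $\beta_j>0$, put
\[
h_\gamma=\varphi-\frac1\gamma\sum_{j\in\partial\B\cap\Pn}\beta_j\bigl(H_j(x_j)-H_j(x_j^\star)\bigr).
\]
The safe set is $\Sg=\{h_\gamma\ge0\}$, and the degeneracy set is $\Z=\{L_Gh_\gamma=0\}$.
\end{definition}

Since $h_\gamma\le\varphi$, we have $\Sg\subseteq\mathcal A$.
Fix a continuous, strictly increasing $\alpha:\mathbb R\to\mathbb R$ with $\alpha(0)=0$.
The CBF constraint is
\begin{equation}\label{eq:cbf}
L_fh_\gamma+L_Gh_\gamma\,u\ge-\alpha(h_\gamma).
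\end{equation}
Its right side is zero on $\partial\Sg$.

\subsubsection{Feasibility under Bounded Inputs}
Let $e_{\partial\B}$ be the stacked vector of the efforts $e_j$, $j\in\partial\B$.
We use three hypotheses of~\cite{LP}.

\begin{assumption}[Blanket coercivity]\label{as:coer}
For some $\sigma_\B>0$, we have $\|L_Gh_\gamma\|\ge(\sigma_\B/\gamma)\|e_{\partial\B}\|$ on $\Dom$.
\end{assumption}

\begin{assumption}[Compact boundary]\label{as:compact}
$\Sg$ has compact boundary.
\end{assumption}

\begin{assumption}[Dominated degeneracy]\label{as:dom}
For some $c_0\ge0$, we have $(-L_fh_\gamma)^+\le c_0\|e_{\partial\B}\|$ on a relatively open set $U\subseteq\partial\Sg$ that contains $\Z\cap\partial\Sg$.
\end{assumption}

\begin{theorem}[Feasibility under bounded inputs; {\cite[Thm.~2]{LP}}]\label{thm:feas}
Under Assumptions~\ref{as:convex}--\ref{as:dom}, and with $\sup\emptyset=0$,
\[
\bar u_\gamma\coloneqq\sup_{\partial\Sg\setminus\Z}\frac{(-L_fh_\gamma)^+}{\|L_Gh_\gamma\|}<\infty .
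\]
If $\mathcal U$ contains the ball $\{\|u\|\le\bar u_\gamma\}$, then~\eqref{eq:cbf} has a solution $u\in\mathcal U$ at every point of $\partial\Sg$.
Moreover, $\Sg$ is forward invariant under any filter $u(t,x)$ that
\begin{enumerate}[\upshape(a)]
\item satisfies~\eqref{eq:cbf} on an open set containing $\Sg$, or
\item is locally Lipschitz and satisfies~\eqref{eq:cbf} on $\partial\Sg$.
\end{enumerate}
\end{theorem}

Forward invariance means that an absolutely continuous solution starting in $\Sg$ stays there for as long as it exists.
Cases (a) and (b) spell out the two standard senses in which a filter enforces the constraint.

\begin{proof}
The functions $a=(-L_fh_\gamma)^+$ and $b=\|L_Gh_\gamma\|$ are continuous.
On $U$, Assumptions~\ref{as:coer} and~\ref{as:dom} give $a\le(\gamma c_0/\sigma_\B)\,b$.
On the compact set $\partial\Sg\setminus U$ we have $b>0$, so $a/b$ is bounded.
Hence $a\le Cb$ on all of $\partial\Sg$ for some $C\ge0$, and $\bar u_\gamma\le C$.

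At a boundary point with $b=0$ we get $a=0$, so $u=0$ solves~\eqref{eq:cbf}.
At any other boundary point, $u=a\,(L_Gh_\gamma)^\top/b^2$ has norm $a/b\le\bar u_\gamma$ and gives $L_fh_\gamma+L_Gh_\gamma u=L_fh_\gamma+a\ge0$.

Invariance is the standard barrier argument~\cite{ames,nagumo}.
It is cited in~\cite{LP}, and we include it for completeness.
A solution that leaves $\Sg$ has a time $t_0$ at which it lies on $\partial\Sg$, with $h_\gamma<0$ on some interval $(t_0,t_1]$.
In case (a), $\dot h_\gamma\ge-\alpha(h_\gamma)>0$ for almost every $t$ just after $t_0$, which is a contradiction.

In case (b), note first that $\nabla h_\gamma\ne0$ on $\partial\Sg$.
Indeed, if $e_j\ne0$ for some $j\in\partial\B\cap\Pn$, then $\nabla_{x_j}h_\gamma=-\beta_je_j/\gamma\ne0$.
Otherwise $x_j=x_j^\star$ for all these $j$, so $\varphi=h_\gamma=0$ and $\nabla h_\gamma=\nabla\varphi\ne0$.
Now add $\varepsilon\nabla h_\gamma$, with $\varepsilon>0$, to the closed-loop vector field.
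The perturbed solutions have $\dot h_\gamma>0$ on $\partial\Sg$, so they cannot leave $\Sg$.
Let $\varepsilon\to0$ and use the continuous dependence of solutions on parameters.
\end{proof}

\begin{remark}
The statement in~\cite{LP} also assumes local dependence and $\partial\B\subseteq\Pn$.
The proof above uses neither.
\end{remark}

\section{Examples}

\begin{example}[LC ladder]
Take the ladder of~\cite{LP} with only its first source:
\begin{align*}
\dot q_1&=\frac{\phi_1}{L_1}-\frac{\phi_2}{L_2},&
\dot\phi_1&=-\frac{q_1}{C_1}-\frac{R_1\phi_1}{L_1}+u,\\
\dot q_2&=\frac{\phi_2}{L_2},&
\dot\phi_2&=\frac{q_1}{C_1}-\frac{q_2}{C_2}-\frac{R_2\phi_2}{L_2}.
\end{align*}
For $\varphi=q_{\max}-q_2$, the only shortest path is $(C_2,L_2,C_1,L_1)$, so $d=3$.
Of the eight words in $(\T+\M)^3$, only $\M^3$ reaches the port.
Formula~\eqref{eq:product} gives
\[
L_GL_f^3\varphi=-\frac1{L_2C_1L_1}.
\]
The relative degree is four at every state, for any resistances.
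\end{example}

\begin{example}[Attainment need not hold everywhere]\label{ex:counter}
Let $J=R=0$, $Q=\begin{psmallmatrix}0&1\\-1&0\end{psmallmatrix}$, $G=(0,1)^\top$, and
\[
H=\tfrac12x_1^2+\tfrac14x_2^4,\qquad\varphi=1-x_1^2 .
\]
All hypotheses of Theorem~\ref{thm:rd}(ii) hold on $\mathbb R^2$, with $d=1$.
Direct differentiation gives
\[
L_f\varphi=-2x_1x_2^3,\qquad L_GL_f\varphi=-6x_1x_2^2 .
\]
The last function vanishes where $\partial\varphi/\partial x_1=0$ and where $H_2''=0$, including the points $(\pm1,0)$ of $\partial\mathcal A$.
So neither kind of condition in the definition of $\Omega$ can be dropped.
\end{example}

\section{Conclusion}

For a smooth network with local couplings, the three parts of the relative-degree theorem of Leung and Par\'e follow from the expansion~\eqref{eq:words}, because reaching a port takes $d$ multiplications by the Jacobian.
The expansion uses the port-Hamiltonian structure only through the sparsity relation~\eqref{eq:sparse}.
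Under coercivity, compactness and dominated degeneracy, their feasibility theorem reduces to the boundedness of a continuous ratio on a compact set.

\end{document}
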